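# Removing the Quadratic Warm-Up in Logistic Bandits via Real and Simulated Retrials

Claude

*Autonomous unpublished manuscript*

## Abstract

Services that learn from accept-or-reject feedback are commonly modeled as logistic bandits, often with features of large dimension $d$. Algorithms with the optimal leading regret are known, but their warm-up cost is at least quadratic in $d$, whereas linear bandits pay only a linear cost. Mason, Jun, and Jain (2022) asked whether this gap is inherent and conjectured that the cost could be lowered to $d^{4/3}$. There are two obstacles: (1) the bias of the maximum likelihood estimator adds up across coordinates, and (2) when the arms change over time, no arm can be resampled to correct it.

We show that the right exponent is one. Our starting point is the idea of learning from *retrials*. For a fixed set of $K$ arms, retrying an arm reveals its logit without bias. This gives regret $O(\sqrt{d\mathcal V_T\log(KT)}+\kappa d\log(KT))$, where $\mathcal V_T\le T/4$ is the total reward variance of the optimal arms and $1/\kappa$ bounds every reward variance from below. When retrials are unavailable, our simulated-retrial estimator (**SRE**) builds them from disjoint folds of the data. On any fixed design with bounded logits, it weakens the warm-up condition for tight confidence intervals from order $d$ to order $d^{o(1)}$. For arm sets chosen by an oblivious adversary, it yields regret $\widetilde O(\sqrt{d\mathcal V_T}+\kappa d^{1+o(1)})$.

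## 1 Introduction

Recommenders and language-model routers mostly learn from one bit per interaction: the user accepts the response or does not. The logistic bandit is the standard model of this feedback (Filippi et al., 2010). Its features are often learned embeddings with hundreds of coordinates, so the dependence of regret on the dimension matters as much as its dependence on time.

With $K$ arms per round, linear bandits admit regret $\widetilde O(\sqrt{dT})$, which is sublinear after roughly $d$ rounds (Auer, 2002; Chu et al., 2011). The same leading term has been obtained for logistic bandits (Li et al., 2017; Jun et al., 2021; Mason et al., 2022; Bae and Lee, 2026). To our knowledge, however, all of these bounds have a lower-order term at least quadratic in $d$. They say nothing before round $d^2$, and the leading term dominates only after round $d^3$. Mason et al. (2022) asked whether logistic bandits are really harder than linear bandits in high dimensions.

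Two obstacles stand in the way. The first is bias. Suppose each standard basis vector is sampled $m$ times. The maximum likelihood estimator (MLE) of each coordinate typically has noise of order $m^{-1/2}$ and bias of order $1/m$. In the direction $d^{-1/2}(1,\dots,1)$, the noise stays the same while the bias grows to $\sqrt d/m$. The MLE therefore needs $m\gtrsim d$, or $d^2$ samples in total. The second obstacle is that changing arm sets may show each feature vector only once, which rules out arm-by-arm corrections.

For a fixed arm set, we overcome the first by adapting an idea from the work of Bae, Son, and Lee (2026) on queueing for language models.

The idea is that retrials are feedback: a rejected query is attempted again, and every attempt follows a logit model. Their algorithm passes the attempts to the MLE one at a time. We instead treat a whole chain of retrials as one observation, which removes the bias exactly.

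If an arm cannot be retried, we simulate retrials by asking independent estimators about the same arm. Our analysis of this construction resembles the switching analysis of Bae, Son, and Lee, which originates in Bae, Kang, and Lee (2026). It couples the learner to an oracle through shared randomness and moves from one to the other a step at a time. We switch the simulated retrials to the true logit one by one. Each error is then multiplied only by quantities independent of it, so it cannot accumulate across coordinates.

We make the following contributions.

- For a fixed arm set, real retrials reduce the lower-order regret from $\kappa d^2$ to $\kappa d$, up to a logarithm (Theorem 5). This answers the question of Mason et al. in their setting and goes past the conjectured $d^{4/3}$.
- For an arbitrary fixed design, SRE attains confidence intervals of the width predicted by the Fisher information. Its warm-up factor is $e^{O(\sqrt{\log d})}$ in place of $d$ (Theorem 6). A factor of order $\log d$ is necessary for every estimator (Proposition 7).
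- For changing arm sets, we obtain regret $\widetilde O(\sqrt{d\mathcal V_T}+\kappa d^{1+o(1)})$ without repeated arms or any diversity assumption (Theorem 8).

## 2 Problem formulation

Let $\mu(z)=1/(1+e^{-z})$ and $\dot\mu=\mu(1-\mu)$, and write $\|x\|_M^2=x^\top Mx$. In round $t=1,\dots,T$, where $T\geq 2$, the agent sees an arm set $\mathcal A_t\subset\mathbb R^d$. It plays $x_t\in\mathcal A_t$ and observes $y_t\sim\mathrm{Bern}(\mu(x_t^\top\theta^*))$, where $\theta^*$ is unknown. We call $x^\top\theta^*$ the *logit* of $x$. With $z_t^*=\max_{x\in\mathcal A_t}x^\top\theta^*$, define
$$
\mathrm{Regret}_T=\sum_{t=1}^T\big(\mu(z_t^*)-\mu(x_t^\top\theta^*)\big),\qquad \mathcal V_T=\sum_{t=1}^T\dot\mu(z_t^*).
$$

We also study *fixed-design estimation*. Here $x_1,\dots,x_n$ are deterministic, and the labels $y_i\sim\mathrm{Bern}(\mu(x_i^\top\theta^*))$ are independent. For a regularizer $\Lambda\succeq0$, possibly zero, put
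$$
H=\Lambda+\sum_{i=1}^n\dot\mu(x_i^\top\theta^*)x_ix_i^\top,\qquad \xi^2=\max_i\|x_i\|^2_{H^{-1}},
$$
and suppose that $H\succ0$. The goal is to estimate $x^\top\theta^*$ with error of order $\|x\|_{H^{-1}}$, up to a logarithm. A *warm-up condition* is a requirement $\xi^2\le1/\gamma$ under which this is possible. When $\Lambda=0$, such a condition forces $n\geq4\gamma d$.

The regret bounds use the following assumptions.

**Assumption 1.** The sets $\mathcal A_1,\dots,\mathcal A_T$ are fixed before play, and $|\mathcal A_t|\le K$.

**Assumption 2.** Every arm satisfies $\dot\mu(x^\top\theta^*)\geq1/\kappa$.

**Assumption 3.** Every arm satisfies $\|x\|_2\le1$, and $\|\theta^*\|_2\le B$ for some $B\geq1$.

Assumption 1 allows an oblivious adversary, and it covers i.i.d. contexts by conditioning. Assumption 2 bounds all logits in absolute value by $\log\kappa$, because $1/\dot\mu(z)\geq e^{|z|}$. Assumption 3 is needed only for changing arm sets, and $B$ enters only through a logarithm. The notation $\widetilde O$ hides polylogarithmic factors in $d,K,T,B,\kappa$, and $1/\delta$.

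## 3 Algorithms for learning from retrials

### 3.1 Real retrials

A *retrial chain* on an arm $x$ plays $x$ until both outcomes have appeared. Let $N_1$ and $N_0$ be the positions of the first $1$ and the first $0$. The agent draws independent standard exponential variables $E_1,E_2,\dots$ and records
$$
Z=\log\frac{E_1+\dots+E_{N_0}}{E_1+\dots+E_{N_1}}.
$$

**Lemma 4.** The variable $Z-x^\top\theta^*$ has the standard logistic distribution. In particular, $\mathbb Ee^{s(Z-x^\top\theta^*)}\le e^{3s^2}$ for $|s|\le1/2$. The expected length of the chain is at most $1/\dot\mu(x^\top\theta^*)$.

This is a form of inverse binomial sampling (DeGroot, 1959; Mendo, 2025), combined with the exponential clock of Huber (2017). For us, its value is that one chain is exactly one observation of a linear bandit. We can therefore run linear phased elimination on chains.

**Algorithm 1: Elimination with retrials**

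*Initialize:* $\mathcal B=\mathcal A$ and $L_0=\log(2KT^2)$. For phases $s=1,2,\dots$, until round $T$:

1. Compute the design $\pi$ of Lemma 19 on $\mathcal B$, and set $n_s=24d\,4^sL_0$.
2. Run $\lceil n_s\pi(x)\rceil$ retrial chains on each $x\in\mathcal B$.
3. Fit $\widehat\theta$ by least squares to the values $Z$ recorded in this phase.
4. Keep the arms of $\mathcal B$ with $x^\top\widehat\theta\geq\max_{x'\in\mathcal B}x'^\top\widehat\theta-2^{1-s}$.

**Theorem 5.** Suppose $\mathcal A_t=\mathcal A$ for all $t$. Under Assumptions 1 and 2, and without knowing $\kappa$, Algorithm 1 satisfies
$$
\mathbb E[\mathrm{Regret}_T]=O\Big(\sqrt{d\,\mathcal V_T\log(KT)}+\kappa d\log(KT)\Big).
$$

### 3.2 Simulated retrials

Now consider a fixed design, in which each point has a single label. Write $c_k(a)=\mu^{(k)}(a)/k!$. A Newton step from an initial logit $a_0$ replaces $\mu(z)$ by its tangent and drops $\sum_{k\geq2}c_k(a_0)(z-a_0)^k$. The first dropped term contains the square of an error, so it does not average out.

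Given independent estimates $a_1,\dots,a_m$ of the same logit $z$, we can substitute $\prod_{j=1}^k(a_j-a_0)$ for $(z-a_0)^k$. We obtain these *simulated retrials* from estimators trained on disjoint folds. Those estimators are biased too, so we construct them recursively.

Let $S\geq1$ be a known bound on $\max_i|x_i^\top\theta^*|$, and set
$$
D=1+\Big\lceil\sqrt{\log_2(S\sqrt d)}\Big\rceil,\qquad \tau=\frac{2^{-D}}{6000S},\qquad p=\frac{4^{-D}}2,\qquad \alpha_j=\max\{1,j-1\}.
$$
Let $[s]$ denote $s$ clipped to $[-\tau,\tau]$, and let $\chi(s)=\min\{1,\max\{0,2-2|s|\}\}$. For $a=(a_0,\dots,a_m)$, define the *corrected link*
$$
G(u;a)=\mu(u)+\chi(u-a_0)\,\Phi(u;a),
$$
$$
\Phi(u;a)=\sum_{k=2}^mc_k(a_0)\prod_{j=1}^k[a_j-a_0]-\sum_{k=2}^\infty c_k(a_0)[u-a_0]^k .
$$
The infinite sum equals $\mu(a_0+s)-\mu(a_0)-\dot\mu(a_0)s$ at $s=[u-a_0]$. When $u$ and all the $a_j$ are within $\tau$ of $a_0$, we have
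$$
G(u;a)=\mu(a_0)+\dot\mu(a_0)(u-a_0)+\sum_{k=2}^mc_k(a_0)\prod_{j=1}^k(a_j-a_0).\tag{1}
$$
Thus $G$ is affine in $u$ where the retrials are accurate. Where they are not, the clipping and the cutoff $\chi$ keep $G$ close to $\mu$.

**Algorithm 2: SRE**

*Input:* data $(x_i,y_i)_{i\le n}$, logit bound $S$, and regularizer $\Lambda$.

1. Build a tree whose root has level $D$. A node $v$ of level $\ell\geq1$ has children $v_0,\dots,v_{\ell+1}$, where $v_j$ has level $\ell-\alpha_j$. Nodes of level $0$ are leaves.
2. Set $p_v=1/2$ at the root and $p_v=p$ elsewhere. Independently place each index $i$ in at most one fold, choosing the fold $I_v$ with probability $p_v$.
3. Process the nodes from the leaves upward. At a leaf, set $G_{v,i}=\mu$. At a node of level $\ell\geq1$, set $G_{v,i}(u)=G(u;x_i^\top\widehat\theta_{v_0},\dots,x_i^\top\widehat\theta_{v_{\ell+1}})$. Let $\widehat\theta_v$ minimize
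$$
\mathcal L_v(\theta)=\frac{p_v}2\|\theta\|_\Lambda^2+\sum_{i\in I_v}\int_0^{x_i^\top\theta}\big(G_{v,i}(u)-y_i\big)\,du
$$
over $\Theta=\{\theta:\max_{i\le n}|x_i^\top\theta|\le S+1\}$.
4. Return the estimate $\widehat\theta$ at the root.

A subtree of level $\ell$ has at most $4^\ell$ nodes, by induction from $1+3\cdot4^{\ell-1}+\sum_{k=0}^{\ell-2}4^k\le4^\ell$. Hence the probabilities in Line 2 sum to at most one. By Lemma 11, SRE solves at most $4^D$ convex programs.

**Theorem 6.** Suppose $\max_i|x_i^\top\theta^*|\le S$ and $\|\theta^*\|_\Lambda\le1/S$. Let $\delta\in(0,1)$ and $L\geq\log(4\cdot16^D(n+d)/\delta)$, and define
$$
\gamma=\frac{400\cdot4^DL}{\tau^2}=S^2\,e^{O(\sqrt{\log(2Sd)})}\,L.\tag{2}
$$
If $\xi^2\le1/\gamma$, then for every fixed $x\in\mathbb R^d$, with probability at least $1-\delta$,
$$
|x^\top(\widehat\theta-\theta^*)|\le120\sqrt L\,\|x\|_{H^{-1}}.
$$

Some growth of $\gamma$ with the dimension is unavoidable for fixed designs.

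**Proposition 7.** Let $m\geq2$ be even, let the design contain each standard basis vector $m$ times, and let $x=d^{-1/2}(1,\dots,1)$. For every estimator of $x^\top\theta^*$, there is a $\theta^*\in[-\log2,\log2]^d$ at which its error is at least $\frac12\sqrt d\,12^{-m-1}-2$ with probability at least $3/8$.

In this design, $\xi^2$ and $\|x\|_{H^{-1}}^2$ are at most $4.5/m$. Hence no estimator satisfies the conclusion of Theorem 6 with $\gamma=o(\log d)$. In contrast, one retrial chain per coordinate gives an error of order one using $O(d)$ plays in expectation.

**Comparison with previous works.** The closest confidence bound is that of Jun et al. (2021). It gives the MLE the same width, up to constants, under a warm-up condition with $\gamma\asymp d+\log(n/\delta)$. Theorem 6 replaces $d$ by $d^{o(1)}$. Unlike their bound, it needs a bound $S$ on the logits, and its constants are large, so the improvement is asymptotic.

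For fixed arms, Mason et al. (2022) obtain regret $\widetilde O(\sqrt{d\mathcal V_T}+\kappa d^2)$. They argue that $d^2$ may be unavoidable for the MLE and conjecture that a bias-corrected estimator could reach $d^{4/3}$. Theorem 5 keeps their leading term and reaches $d$.

## 4 Algorithmic extension to changing arm sets

We place SRE inside the layered elimination scheme of Auer (2002). One new difficulty arises. Theorem 6 requires *every* point of the design to be well covered, and an adversary can keep offering points that are not. We handle this by estimating from a well-covered subset.

For a finite indexed collection $C$ of weighted points $(x_i,\omega_i)$, let $V(C)=\lambda I+\sum_{i\in C}\omega_ix_ix_i^\top$. Call $C$ *$\epsilon$-stable* if $\|x_i\|^2_{V(C)^{-1}}\le\epsilon$ for all $i\in C$. A union of stable collections is stable, so every collection $\Psi$ has a largest stable subcollection $\mathrm{core}_\epsilon(\Psi)$. It is found by repeatedly deleting a point that violates the inequality.

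Given $\kappa$ and $B$, set
$$
S=\log\kappa,\quad\lambda=(SB)^{-2},\quad J=\lceil\log_2T\rceil,\quad L=\log\frac{4\cdot16^D(T+d)TK(J+1)}\delta .
$$
Take $\Lambda=\lambda I$ and $\gamma$ as in (2). For $s=0,\dots,J$, let $\epsilon_s=4^{-s}/(2\gamma)$ and $\Delta_s=120\sqrt{2L\epsilon_s}$. Then $\Delta_s\le2^{-s}/50$.

**Algorithm 3: SupSRE**

*Initialize:* $\Psi_0=\dots=\Psi_J=\emptyset$. Ties are broken in a fixed order. In each round $t$:

1. Set $\mathcal B=\mathcal A_t$ and $\omega=1/\kappa$.
2. For layers $s=0,\dots,J$:
   - (a) For each $x\in\mathcal B$, compute $C_x=\mathrm{core}_{\epsilon_s}(\Psi_s\cup\{(x,\omega)\})$.
   - (b) If some $C_x$ is empty, play that $x$, store $(x,\omega)$ and its label in $\Psi_s$, and end the round.
   - (c) For each $x\in\mathcal B$, run SRE on the labeled points of $C_x$. Let $\widehat z(x)$ be the resulting estimate of $x^\top\theta^*$.
   - (d) Let $\bar z=\max_{x\in\mathcal B}\widehat z(x)$, and keep the arms with $\widehat z(x)\geq\bar z-2\Delta_s$. If $s=0$, set $\omega=\dot\mu(\bar z)/2$.
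3. If the round has not ended, play any arm of $\mathcal B$ and discard its label.

**Theorem 8.** Let $\iota=\log(1+T/\lambda)$. Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 3 satisfies
$$
\mathrm{Regret}_T=O\Big(\sqrt{d\,\mathcal V_T\,\iota JL}+\kappa d\,\gamma\iota\Big)=\widetilde O\Big(\sqrt{d\,\mathcal V_T}+\kappa d\,e^{O(\sqrt{\log d})}\Big).
$$

**Remark 9.** Take $K=2$, $B=\sqrt d$, and $\kappa=6$. Devoting $\lfloor T/d\rfloor$ rounds to each coordinate embeds $d$ independent two-armed problems. As in Chu et al. (2011), this forces regret $\Omega(\sqrt{dT})$ for $T\geq d$. For this class, Theorem 8 is therefore minimax optimal up to logarithms once $T\geq d^{1+o(1)}$.

## 5 Conclusion

The quadratic warm-up of logistic bandits can be removed by changing the estimator. Real retrials make the cost linear in the dimension for a fixed arm set. Simulated retrials make it $d^{1+o(1)}$ for arbitrary designs and changing arm sets.

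This determines the exponent of $d$, but for fixed designs it leaves a gap between the necessary factor $\log d$ and the sufficient factor $e^{O(\sqrt{\log d})}$. We have not optimized the dependence on $\kappa$ or the constants of SRE.

## Appendix A. Related work

**Logistic bandits.** Faury et al. (2020) removed $\kappa$ from the leading term of the regret, and Abeille et al. (2021) obtained $\widetilde O(d\sqrt{\mathcal V_T}+\kappa d^2)$ for bounded $\|\theta^*\|_2$. With finitely many changing arms, Li et al. (2017) and Jun et al. (2021) save a factor $\sqrt d$ in the leading term under a diversity assumption. The latter bound is $\widetilde O(\sqrt{dT}+\kappa^2d^3)$ at best (see Mason et al., 2022). Bae and Lee (2026) remove the diversity assumption by splitting the samples and applying one Newton correction. One correction leaves a quadratic Taylor remainder, which is the term that SRE is designed to cancel. Our deletion of poorly covered points resembles the outlier removal of Dunagan and Vempala (2004).

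**Bias correction.** Sur and Candès (2019) describe the bias of the logistic MLE for Gaussian designs. For i.i.d. data, Lin et al. (2024) show that jackknifing a Z-estimator lowers the required sample size from about $d^2$ to about $d^{3/2}$.

Replacing powers in a Taylor expansion by products of independent estimates is an established technique (Robins et al., 2008). The product in (1) has the form used by Koltchinskii and Li (2023). What we add is a recursion that starts from estimates accurate only in norm and makes them accurate in every fixed direction. Its mixture of levels is reminiscent of multilevel Picard iteration (E et al., 2021). Proposition 7 uses the moment-matching method (Lepski et al., 1999).

**Retrials and switching processes.** Bae, Son, and Lee (2026) learn routing and scheduling from retrials. They bound queue lengths by comparing coupled processes that switch to an oracle at consecutive rounds. Estimation bias and the warm-up question are outside the scope of their paper. For fixed arm sets, we adapt their idea of retrials as feedback but do not rely on their theorems.

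## Appendix B. Proof sketch of Theorem 6

**Two kinds of error.** Normalize $H=I$. An error vector can have norm $\sqrt d$ and still be of order one in each fixed direction, as Gaussian noise is. A bias of norm $\sqrt d$ has no such property. We separate the two by writing $\widehat\theta_v=\theta^*+\zeta_v+b_v$. The vector $\zeta_v$ is the error of an oracle process that uses the same folds and labels but starts from $\theta^*$ at the leaves. The vector $b_v$ is the discrepancy between the two processes.

**Switching decomposition.** In (1), keep the first $j$ retrials and switch the rest to the true logit. Consecutive versions differ by the error of retrial $j$ times a coefficient that depends only on earlier retrials. Each child's oracle error is thus evaluated in a direction independent of it. It follows that $\zeta_v$ is small in every fixed direction.

**Completing the proof.** The corrected link depends on retrial $j$ with a Lipschitz constant of order $\tau^{\alpha_j}$. As a result, $\|b_v\|$ shrinks by a factor $2^{-D}$ per level. After $D$ levels, the factor $2^{-D^2}$ has absorbed the initial $\sqrt d$.

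## Appendix C. Formal analysis

Sections C.1–C.5 prove Theorem 6, Section C.6 proves Theorem 8, and Section C.7 proves Theorem 5. The lemmas stated along the way are proved in Appendix D.

### C.1 Normalization and folds

If $n=0$, SRE returns $0$ and Theorem 6 follows from Cauchy–Schwarz. So let $n\geq1$.

Replace $x_i$, $x$, $\theta$, and $\Lambda$ by $H^{-1/2}x_i$, $H^{-1/2}x$, $H^{1/2}\theta$, and $H^{-1/2}\Lambda H^{-1/2}$. This preserves all logits and losses. In Sections C.1–C.5 we may therefore assume
$$
H=I,\qquad\|\Lambda\theta^*\|\le1/S,\qquad\|x_i\|^2L\le L/\gamma=\tau^2p/200.\tag{3}
$$
The middle inequality uses $\Lambda\preceq I$. Write
$$
z_i=x_i^\top\theta^*,\qquad w_i=\dot\mu(z_i),\qquad\eta_i=y_i-\mu(z_i),\qquad H_v=p_v\Lambda+\sum_{i\in I_v}w_ix_ix_i^\top .
$$

**Lemma 10.** With probability at least $1-2d\,4^De^{-L}$ over the folds, every node satisfies $\frac12p_vI\preceq H_v\preceq\frac32p_vI$. For any such folds, the following hold.

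(i) If $|r_i|\le w_i\sum_k|x_i^\top h_k|$ for all $i\in I_v$, for some vectors $h_k$, then $\|\sum_{i\in I_v}r_ix_i\|\le\frac32p_v\sum_k\|h_k\|$.

(ii) For every fixed $h$, we have $|\sum_{i\in I_v}\eta_ix_i^\top h|\le2\sqrt{p_vL}\,\|h\|$ with probability at least $1-2e^{-L}$.

From now on we condition on such folds. Labels in disjoint subtrees are then independent.

### C.2 Switching decomposition

The first lemma controls the corrected link for arbitrary retrials.

**Lemma 11.** For every $a$, the function $G(\cdot\,;a)$ is Lipschitz and satisfies $\partial_uG(u;a)\geq\dot\mu(u)/2$ almost everywhere. Moreover, for all $u$, $a$, and $a'$,
$$
|G(u;a)-G(u;a')|\le25\dot\mu(u)\sum_{j=0}^m\tau^{\alpha_j}|a_j-a_j'|.
$$

The second gives its exact form for accurate retrials.

**Lemma 12.** If $u,a_0,\dots,a_m$ all lie within $\tau/2$ of $z$, then
$$
G(u;a)=\mu(z)+\dot\mu(a_0)(u-z)+\sum_{j=1}^mg_j\cdot(a_j-z)-\rho .
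$$
Here $g_j$ is a function of $(z,a_0,\dots,a_{j-1})$ only, and
$$
|g_j|\le3\tau^{\alpha_j}\dot\mu(z),\qquad|\rho|\le3\tau^m\dot\mu(z)|a_0-z|.
$$

### C.3 Coupled oracle process

We define vectors $\zeta_v$ for the analysis only. At a leaf, set $\zeta_v=0$.

At a node $v$ of level $\ell\geq1$, let $m=\ell+1$. Let $\widetilde a_{ij}$ be $z_i+x_i^\top\zeta_{v_j}$ clipped to $[z_i-\tau/2,z_i+\tau/2]$. Let $g_{ij}$ be the coefficient of Lemma 12 at $(z_i,\widetilde a_{i0},\dots,\widetilde a_{i,j-1})$. Define
$$
\widetilde H_v=p_v\Lambda+\sum_{i\in I_v}\dot\mu(\widetilde a_{i0})x_ix_i^\top,\qquad M_{v,j}=\sum_{i\in I_v}g_{ij}x_ix_i^\top,
$$
$$
\zeta_v=\widetilde H_v^{-1}\Big(\sum_{i\in I_v}\eta_ix_i-\sum_{j=1}^mM_{v,j}\zeta_{v_j}\Big).\tag{4}
$$
Lemma 16 gives $\widetilde H_v\succeq e^{-\tau/2}H_v\succeq p_vI/3$, so the inverse exists.

**Lemma 13.** For every node $v$ and every fixed $h$,
$$
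\mathbb P\Big(|h^\top\zeta_v|>7\sqrt{L/p_v}\,\|h\|\Big)\le2\cdot4^De^{-L}.
$$

### C.4 Events

Let $\mathcal E$ be the event on which both of the following hold:

- $|h^\top\zeta_v|\le7\sqrt{L/p_v}\,\|h\|$ at every node, for $h$ equal to $x$, to each $x_i$, and to each standard basis vector;
- the bound of Lemma 10(ii) holds at every leaf for each standard basis vector.

Including the failure of the folds, the total failure probability is at most
$$
\big(2\cdot16^D(n+d+1)+4d\,4^D\big)e^{-L}\le4\cdot16^D(n+d)e^{-L}\le\delta .
$$
On $\mathcal E$, using (3), we have for every node $v$ and every $i$
$$
|x_i^\top\zeta_v|\le\frac{7\tau}{\sqrt{200}}\le\frac\tau2,\qquad\|\zeta_v\|\le7\sqrt{dL/p}.\tag{5}
$$
At every leaf we also have $\|\sum_{i\in I_v}\eta_ix_i\|\le2\sqrt{dpL}$.

### C.5 Geometric decay of the discrepancy (proof of Theorem 6)

Let $b_v=\widehat\theta_v-\theta^*-\zeta_v$ and $\beta=44S\sqrt{dL/p}$.

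**Lemma 14.** On $\mathcal E$, every node $v$ of level $\ell$ satisfies $\|b_v\|\le44+\beta\,2^{-D\ell}$.

*Proof of Theorem 6.* The choice of $D$ gives $2^{D(D-1)}\geq S\sqrt d$. Hence
$$
\beta\,2^{-D^2}=44\sqrt{2L}\;S\sqrt d\;2^{-D(D-1)}\le63\sqrt L .
$$
The root $v$ has level $D$ and $p_v=1/2$. Since $L\geq1$, on $\mathcal E$ we obtain
$$
|x^\top(\widehat\theta-\theta^*)|\le|x^\top\zeta_v|+\|x\|\|b_v\|\le\big(7\sqrt{2L}+44+63\sqrt L\big)\|x\|\le120\sqrt L\,\|x\|.\qquad\blacksquare
$$

### C.6 Regret analysis for changing arm sets (proof of Theorem 8)

**Lemma 15.** Suppose $\mathrm{core}_\epsilon(\Psi)=\emptyset$, $|\Psi|\le T$, and all norms and weights in $\Psi$ are at most one. Then $\sum_{i\in\Psi}\omega_i\le d\iota/\epsilon$.

**The designs are well covered.** A point enters $\Psi_s$ only if the enlarged collection has an empty core. Thus $\mathrm{core}_{\epsilon_s}(\Psi_s)=\emptyset$ at all times, and every nonempty $C_x$ contains the new point $(x,\omega)$.

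Let $C$ be the labeled part of a nonempty $C_x$. Stability gives
$$
V(C)=V(C_x)-\omega xx^\top\succeq(1-\omega\epsilon_s)V(C_x)\succeq\tfrac12V(C_x).
$$
Call the weights of $C$ *valid* if $\omega_i\le\dot\mu(x_i^\top\theta^*)$ for all $i\in C$. In that case, the matrix $H$ of the design $C$ satisfies $H\succeq V(C)$. Therefore
$$
\xi^2\le2\epsilon_s\le1/\gamma,\qquad\|x\|^2_{H^{-1}}\le2\epsilon_s.\tag{6}
$$
We also have $\|\theta^*\|_\Lambda\le\sqrt\lambda B=1/S$.

**The weights are valid.** Let $\mathcal G_s$ be the event that every estimate computed at layer $s$ has error at most $\Delta_s$. The weights at layer $0$ are valid by Assumption 2.

On $\mathcal G_0$, consider a round that passes layer $0$, and let $\omega_t$ be the weight it sets there. The surviving arms have logits in $[z_t^*-4\Delta_0,z_t^*]$, and $|\bar z-z_t^*|\le\Delta_0$. Since $5\Delta_0\le0.1$, Lemma 16 gives
$$
\omega_t\le\dot\mu(u)\le3\omega_t\qquad\text{for all }u\in[z_t^*-4\Delta_0,z_t^*].\tag{7}
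$$
So on $\mathcal G_0$, the weights at all later layers are valid.

**The designs are conditionally fixed.** For each layer, draw in advance an independent table of labels indexed by $(t,x)$, along with the random bits for every possible call of SRE at that layer. A round that ends at layer $s$ reads its label from table $s$. The layer is chosen before the label is seen, so the law of the run is unchanged.

Let $\mathcal F_s$ be generated by the tables and bits of the layers below $s$. Lines 2(a) and 2(b) use only points and weights to decide whether to stop. By induction on $s$ and then on $t$, the following are $\mathcal F_s$-measurable:

- the rounds that reach layer $s$, together with their sets $\mathcal B$ and weights $\omega$;
- the points and weights in $\Psi_s$ at every round;
- the events $\mathcal G_0,\dots,\mathcal G_{s-1}$.

Given $\mathcal F_s$, each call at layer $s$ therefore has a fixed design, a fixed direction, and independent labels. When its weights are valid, (6) and Theorem 6 bound its error by $120\sqrt{2L\epsilon_s}=\Delta_s$, except with probability $\delta/(TK(J+1))$.

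There are at most $TK$ calls per layer. Thus $\mathbb P(\mathcal G_0^c)$ and each $\mathbb P(\mathcal G_0\cap\mathcal G_s^c)$ are at most $\delta/(J+1)$. All the events $\mathcal G_s$ hold together with probability at least $1-\delta$.

**Summing the regret.** On these events, an optimal arm is never eliminated, and every arm surviving layer $s$ has logit at least $z_t^*-4\Delta_s$. We split the rounds by where they end.

By Lemma 15, at most $\kappa d\iota/\epsilon_0=2\kappa d\gamma\iota$ rounds end at layer $0$. Each has regret at most one.

By (7), a round that ends at layer $s\geq1$ has regret at most $3\omega_t\cdot4\Delta_{s-1}=24\omega_t\Delta_s$. Let $W_s$ be the final total weight of $\Psi_s$. Lemma 15 gives $W_s\le d\iota/\epsilon_s$, so
$$
W_s\Delta_s\le\sqrt{W_s\,d\iota/\epsilon_s}\cdot120\sqrt{2L\epsilon_s}=120\sqrt{2d\iota LW_s}.
$$
Also $\sum_{s\geq1}W_s\le\mathcal V_T$ by (7). By Cauchy–Schwarz, these rounds contribute $O(\sqrt{d\mathcal V_T\iota JL})$.

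A round that passes every layer has regret at most $\frac14\cdot4\Delta_J\le1/T$. Adding the three contributions proves the theorem. $\blacksquare$

### C.7 Regret analysis for a fixed arm set (proof of Theorem 5)

For the analysis, let the algorithm continue past round $T$ so that every phase is completed. Condition on the history before phase $s$. Let $x_i$ be the arms of its chains and $V=\sum_ix_ix_i^\top$, with inverses taken on the span of $\mathcal B$. Put $\nu=2d/n_s$.

By Lemma 19, $\|x\|_{V^{-1}}^2\le\nu$ for every $x\in\mathcal B$. The least-squares error at $x$ is $\sum_ih_i(Z_i-x_i^\top\theta^*)$, where $h_i=x^\top V^{-1}x_i$. These coefficients satisfy $\sum_ih_i^2\le\nu$ and $|h_i|\le\nu$. Lemma 4 and a Chernoff bound with parameter $2^{-s}/(6\nu)$ give
$$
\mathbb P\big(|x^\top(\widehat\theta-\theta^*)|>2^{-s}\big)\le2\exp\Big(-\frac{4^{-s}}{12\nu}\Big)=2e^{-L_0}=\frac1{KT^2}.
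$$
At most $T$ phases begin by round $T$. Inaccurate estimates therefore contribute at most one to the expected regret.

Phase $s$ has $O(d4^sL_0)$ chains, because the support of the design has size at most $\min\{K,O(d\log2d)\}=O(dL_0)$. By Lemma 4, phase $1$ has expected length $O(\kappa dL_0)$.

Let $s\geq2$, suppose all earlier phases were accurate, and write $z^*$ for the optimal logit. Every active arm then has a logit $z$ with $z^*-z\le2^{3-s}\le2$. By Lemma 16, one play of this arm has regret at most
$$
e^2\,2^{3-s}\min\{\dot\mu(z),\dot\mu(z^*)\}.
$$
A chain on it has expected length at most $1/\dot\mu(z)$, and so has expected regret $O(2^{-s})$. The whole phase has expected regret $O(d2^sL_0)$.

For an integer $R\geq1$, use the per-phase bound up to phase $R$ and the per-play bound afterwards. This yields
$$
\mathbb E[\mathrm{Regret}_T]=O\big(\kappa dL_0+d2^RL_0+2^{-R}\mathcal V_T\big).
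$$
Choosing the least $R\geq1$ with $4^R\geq\mathcal V_T/(dL_0)$ completes the proof. $\blacksquare$

## Appendix D. Deferred proofs

### D.1 Proof of Lemma 4

Let $q=\mu(x^\top\theta^*)$, and place the $k$th play at time $E_1+\dots+E_k$. By Poisson thinning, the ones and the zeros form independent Poisson processes of rates $q$ and $1-q$. Their first arrival times are $E'/q$ and $E/(1-q)$, for independent standard exponentials $E'$ and $E$. Hence
$$
Z=\log\frac q{1-q}+\log\frac E{E'}=x^\top\theta^*+\log\frac E{E'},
$$
and the last term is standard logistic. For $|s|\le1/2$, its moment generating function is
$$
\Gamma(1+s)\Gamma(1-s)=\prod_{k\geq1}(1-s^2/k^2)^{-1}\le\exp\Big(\frac43\cdot\frac{\pi^2}6s^2\Big)\le e^{3s^2}.
$$
The chain has length $N_0+N_1-1$, whose mean is $1/(q(1-q))-1$. $\blacksquare$

### D.2 Proof of Proposition 7

Let $h=1/(3(m+1))$ and $q_k=1/3+kh$ for $0\le k\le m+1$. For $b\in\{0,1\}$, let $\nu_b$ put mass $2^{-m}\binom{m+1}k$ on each $q_k$ with $k\equiv b\pmod2$. For a smooth function $\phi$, the mean value theorem for finite differences gives
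$$
|\mathbb E_{\nu_0}\phi-\mathbb E_{\nu_1}\phi|=2^{-m}h^{m+1}|\phi^{(m+1)}(q)|\quad\text{for some }q\in[1/3,2/3].
$$

Draw the success probabilities of the $d$ coordinates independently from $\nu_b$. The likelihood of the labels of one coordinate is a polynomial of degree $m$. The data therefore have the same law for $b=0$ and $b=1$.

Now take $\phi(q)=\log(q/(1-q))$. Since $m$ is even,
$$
\phi^{(m+1)}(q)=m!\big(q^{-m-1}+(1-q)^{-m-1}\big)\geq m!\,2^{m+2}.
$$
The two prior means $f_0$ and $f_1$ of $x^\top\theta^*$ thus satisfy
$$
|f_0-f_1|\geq4\sqrt d\,m!\,h^{m+1}\geq\frac{4\sqrt d}{m+1}(3e)^{-m-1}\geq\sqrt d\,12^{-m-1}.
$$

For some $b$, the estimate is at least $|f_0-f_1|/2$ away from $f_b$ with probability at least $1/2$. Under that prior, Chebyshev's inequality gives $\mathbb P(|x^\top\theta^*-f_b|>2)\le(\log2)^2/4\le1/8$. The claimed error therefore occurs with probability at least $3/8$ under the prior, and hence at some $\theta^*$ in its support. $\blacksquare$

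### D.3 Proof of Lemma 10

For a fixed node, the matrices $\mathbf 1\{i\in I_v\}w_ix_ix_i^\top$ are independent and have norm at most $1/\gamma$. Split $p_v\Lambda$ into deterministic positive semidefinite pieces of norm at most $1/\gamma$. The total mean is $p_vI$, and $p_v\gamma/10\geq L$ by (3). Lemma 17 and a union bound over the nodes give the first claim.

For (i), take a unit vector $u$. By Cauchy–Schwarz,
$$
\sum_{i\in I_v}r_ix_i^\top u\le\sum_k\sum_{i\in I_v}w_i|x_i^\top h_k||x_i^\top u|\le\sum_k\|h_k\|_{H_v}\|u\|_{H_v}\le\tfrac32p_v\sum_k\|h_k\|.
$$

For (ii), the summands are independent and centered. Their total variance is at most $\frac32p_v\|h\|^2$, and each is bounded by $\|h\|/\sqrt\gamma$. Lemma 18 and (3) give the bound
$$
\Big(\sqrt{3p_vL}+\frac{2L}{3\sqrt\gamma}\Big)\|h\|\le2\sqrt{p_vL}\,\|h\|.\qquad\blacksquare
$$

### D.4 Proof of Lemma 11

Write $\sigma=\dot\mu(a_0)$, and note that $\tau\le0.01$. Lemma 16 gives $k|c_k(a_0)|\le4\sigma$. Since $c_k'=(k+1)c_{k+1}$, it also gives $|c_k'(a_0)|\le4\sigma$.

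Each clipped factor is 1-Lipschitz and is at most $\tau$ in absolute value. Summing geometric series, we obtain, almost everywhere on each coordinate line,
$$
|\Phi|\le\frac{4\sigma\tau^2}{1-\tau},\qquad|\partial_u\Phi|\le\frac{4\sigma\tau}{1-\tau},\qquad|\partial_{a_0}\Phi|\le\frac{8\sigma(\tau+\tau^2)}{1-\tau},\qquad|\partial_{a_j}\Phi|\le\frac{2\sigma\tau^{\alpha_j}}{1-\tau}\quad(j\geq1).
$$
The last bound holds because $a_j$ appears only in the terms with $k\geq\max\{2,j\}=\alpha_j+1$.

The cutoff $\chi$ takes values in $[0,1]$ and is 2-Lipschitz. So the derivative of $\chi\Phi$ is bounded in absolute value by $9\sigma\tau$ in $u$, and by $9\sigma\tau^{\alpha_j}$ in $a_j$ for each $j\geq0$. These derivatives vanish unless $|u-a_0|\le1$, in which case $\sigma\le e\dot\mu(u)$. Therefore
$$
|\partial_uG-\dot\mu(u)|\le25\tau\dot\mu(u)\le\dot\mu(u)/2,\qquad|\partial_{a_j}G|\le25\tau^{\alpha_j}\dot\mu(u).
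$$
Changing one coordinate of $a$ at a time gives the Lipschitz bound. $\blacksquare$

### D.5 Proof of Lemma 12

All arguments are within $\tau$ of $a_0$, so (1) applies. In particular, $G(u;a)=G(z;a)+\dot\mu(a_0)(u-z)$. Define the switched values
$$
G^{(j)}=G(z;a_0,a_1,\dots,a_j,z,\dots,z),\qquad0\le j\le m.
$$
Then $G^{(m)}=G(z;a)$. At the other end, $G^{(0)}$ is the Taylor polynomial of degree $m$ at $a_0$, so
$$
G^{(0)}=\mu(z)-\rho,\qquad\rho=\sum_{k>m}c_k(a_0)(z-a_0)^k.
$$
Expression (1) is affine in each of $a_1,\dots,a_m$. Hence $G^{(j)}-G^{(j-1)}=g_j\cdot(a_j-z)$, where
$$
g_j=\sum_{k=\max\{2,j\}}^mc_k(a_0)(z-a_0)^{k-j}\prod_{l=1}^{j-1}(a_l-a_0).
$$
Summing over $j$ proves the identity. For $k\geq2$, Lemma 16 gives $|c_k(a_0)|\le2e^{\tau/2}\dot\mu(z)$. Both bounds follow by summing geometric series, since $2e^{\tau/2}/(1-\tau)\le3$. $\blacksquare$

### D.6 Proof of Lemma 13

Let $N_v\le4^D$ be the size of the subtree of $v$. We show by induction that the probability is at most $2N_ve^{-L}$. This is trivial at a leaf.

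At an internal node, put $u=\widetilde H_v^{-1}h$, so that $\|u\|\le3\|h\|/p_v$. By (4),
$$
h^\top\zeta_v=\sum_{i\in I_v}\eta_ix_i^\top u-\sum_{j=1}^m(M_{v,j}u)^\top\zeta_{v_j}.
$$

The vector $u$ depends only on labels in the subtree of $v_0$. By Lemma 10(ii), the first sum is at most $6\sqrt{L/p_v}\,\|h\|$ in absolute value, except with probability $2e^{-L}$.

By Lemma 12, the vector $M_{v,j}u$ depends only on labels in the subtrees of $v_0,\dots,v_{j-1}$. It is therefore independent of $\zeta_{v_j}$. Since $|g_{ij}|\le3\tau^{\alpha_j}w_i$, Lemma 10(i) gives the deterministic bound
$$
\|M_{v,j}u\|\le\tfrac32p_v\cdot3\tau^{\alpha_j}\|u\|\le14\tau^{\alpha_j}\|h\|.
$$
Apply the induction hypothesis to each $v_j$, conditionally on this vector. We have $\sum_{j\geq1}\tau^{\alpha_j}\le3\tau$ and $p_v/p\le4^D$. So except with probability $2e^{-L}\sum_jN_{v_j}$, the second sum is bounded in absolute value by
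$$
14\cdot3\tau\cdot7\sqrt{L/p}\,\|h\|\le294\,\tau2^D\sqrt{L/p_v}\,\|h\|\le\sqrt{L/p_v}\,\|h\|.
$$
Adding the two bounds and the failure probabilities completes the induction. $\blacksquare$

### D.7 Proof of Lemma 14

Work on $\mathcal E$, and write $\widetilde\theta_v=\theta^*+\zeta_v$ and $u_i=x_i^\top\widetilde\theta_v$. By (5), we have $\widetilde\theta_v\in\Theta$ and $|u_i-z_i|\le\tau/2$, and the clipping in Section C.3 is inactive.

**From the gradient to the discrepancy.** Both $\widehat\theta_v$ and $\widetilde\theta_v$ lie in $\Theta$, so $|x_i^\top b_v|\le2S+2$. Lemmas 11 and 16 give
$$
\big(G_{v,i}(u_i+x_i^\top b_v)-G_{v,i}(u_i)\big)\,x_i^\top b_v\geq\frac{\dot\mu(u_i)(x_i^\top b_v)^2}{2(2S+3)}\geq\frac{w_i(x_i^\top b_v)^2}{11S}.
$$
Summing over $I_v$ and adding the regularizer,
$$
\big\langle\nabla\mathcal L_v(\widehat\theta_v)-\nabla\mathcal L_v(\widetilde\theta_v),b_v\big\rangle\geq\frac{\|b_v\|_{H_v}^2}{11S}\geq\frac{p_v\|b_v\|^2}{22S}.
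$$
Optimality over the convex set $\Theta$ gives $\langle\nabla\mathcal L_v(\widehat\theta_v),b_v\rangle\le0$. Hence
$$
\|b_v\|\le\frac{22S}{p_v}\,\|\nabla\mathcal L_v(\widetilde\theta_v)\|.\tag{8}
$$

**Leaves.** Here $\nabla\mathcal L_v(\widetilde\theta_v)=p\Lambda\theta^*-\sum_{i\in I_v}\eta_ix_i$, which has norm at most $p/S+2\sqrt{dpL}$. By (8), $\|b_v\|\le22+\beta$.

**Internal nodes.** Let $v$ have level $\ell\geq1$, and let $m=\ell+1$. Write $\widehat a_i=(x_i^\top\widehat\theta_{v_j})_{j=0}^m$ and $\widetilde a_i=(x_i^\top\widetilde\theta_{v_j})_{j=0}^m$. Lemma 12 gives
$$
G(u_i;\widetilde a_i)-y_i=-\eta_i+\dot\mu(\widetilde a_{i0})\,x_i^\top\zeta_v+\sum_{j=1}^mg_{ij}\,x_i^\top\zeta_{v_j}-\rho_i .
$$
Multiply by $x_i$, sum over $I_v$, and add $p_v\Lambda\widetilde\theta_v$. By (4), only $p_v\Lambda\theta^*$ and the remainders $\rho_i$ survive. Thus
$$
\nabla\mathcal L_v(\widetilde\theta_v)=p_v\Lambda\theta^*+\sum_{i\in I_v}r_ix_i,\qquad r_i=G(u_i;\widehat a_i)-G(u_i;\widetilde a_i)-\rho_i .
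$$
Since $\dot\mu(u_i)\le e^{\tau/2}w_i$, Lemmas 11 and 12 give
$$
|r_i|\le w_i\Big(26\sum_{j=0}^m\tau^{\alpha_j}|x_i^\top b_{v_j}|+3\tau^{\ell+1}|x_i^\top\zeta_{v_0}|\Big).
$$
Combining Lemma 10(i) with (3), (5), and (8), we obtain
$$
\|b_v\|\le22+858S\sum_{j=0}^m\tau^{\alpha_j}\|b_{v_j}\|+16\beta\tau^{\ell+1}.\tag{9}
$$

The child $v_j$ has level $\ell-\alpha_j$. By induction, $\|b_{v_j}\|\le2^{D\alpha_j}(44+\beta2^{-D\ell})$. The exponents $\alpha_j$ are $1,1,1,2,3,\dots$, and $2^D\tau=1/(6000S)$. Therefore
$$
858S\sum_{j=0}^m(2^D\tau)^{\alpha_j}\le\frac{858\cdot3.01}{6000}<\frac12,\qquad16\tau^{\ell+1}\le\frac12\,2^{-D\ell}.
$$
Substituting into (9) gives
$$
\|b_v\|\le22+\tfrac12\big(44+\beta2^{-D\ell}\big)+\tfrac12\beta2^{-D\ell}=44+\beta2^{-D\ell}.\qquad\blacksquare
$$

### D.8 Proof of Lemma 15

No nonempty $C\subseteq\Psi$ is stable, so each such $C$ contains a point with $\|x_i\|^2_{V(C)^{-1}}>\epsilon$. Deleting that point multiplies $\det V(C)$ by
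$$
1-\omega_i\|x_i\|^2_{V(C)^{-1}}\le e^{-\omega_i\epsilon}.
$$
Start from $\Psi$ and delete points in this way until none remain. Then
$$
\epsilon\sum_{i\in\Psi}\omega_i\le\log\frac{\det V(\Psi)}{\det(\lambda I)}\le d\log(1+T/\lambda)=d\iota.\qquad\blacksquare
$$

## Appendix E. Auxiliary lemmas

**Lemma 16 (Logistic link).** For all real $a$ and $s$, and every $k\geq1$,
$$
e^{-|s|}\dot\mu(a)\le\dot\mu(a+s)\le e^{|s|}\dot\mu(a),\qquad s\big(\mu(a+s)-\mu(a)\big)\geq\frac{\dot\mu(a)s^2}{1+|s|},\qquad k|c_k(a)|\le4\dot\mu(a).
$$
The Taylor series of $\mu$ at $a$ converges to $\mu(a+s)$ for $|s|\le1$.

*Proof.* The first claim follows from $|\ddot\mu|\le\dot\mu$. Integrating it and using $1-e^{-|s|}\geq|s|/(1+|s|)$ gives the second.

The function $\mu$ is analytic in the strip $|\mathrm{Im}\,z|<\pi$, with $\dot\mu(z)=1/(4\cosh^2(z/2))$. For real $s$ and $t$, we have $|\cosh(s+\mathrm it)|\geq\cosh(s)\,|\cos t|$. So on the circle $s^2+t^2=1$,
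$$
|\dot\mu(a+s+\mathrm it)|\le\frac{e\,\dot\mu(a)}{\cos^2(1/2)}\le4\dot\mu(a).
$$
Since $kc_k(a)$ is the coefficient of order $k-1$ of $\dot\mu$ at $a$, Cauchy's estimate gives the third claim. $\blacksquare$

**Lemma 17 (Matrix Chernoff bound; Tropp, 2012).** Let $X_1,\dots,X_N$ be independent positive semidefinite $d\times d$ matrices with $\|X_k\|\le R$ and $\sum_k\mathbb EX_k=\nu I$. Then $\frac\nu2I\preceq\sum_kX_k\preceq\frac{3\nu}2I$ with probability at least $1-2de^{-\nu/(10R)}$.

**Lemma 18 (Bernstein's inequality).** Let $X_1,\dots,X_N$ be independent centered variables with $|X_k|\le R$ and total variance at most $\nu$. Then $|\sum_kX_k|\le\sqrt{2\nu L}+\frac23RL$ with probability at least $1-2e^{-L}$.

**Lemma 19 (Sparse near-optimal design; Todd, 2016; Lattimore et al., 2020).** Every finite set $\mathcal B\subset\mathbb R^d$ carries a distribution $\pi$ with support of size $O(d\log2d)$ such that $\|x\|^2_{V(\pi)^{-1}}\le2d$ for all $x\in\mathcal B$. Here $V(\pi)=\sum_x\pi(x)xx^\top$ is invertible on the span of $\mathcal B$, and the inverse is taken there.
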